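# On the dimension of repeatedly compounded stopping models

Claude

*Autonomous unpublished manuscript*

A stopping model is a family of distributions on the positive integers. Those closed under composition of probability generating functions (pgfs) are known to be commutative, and to be identified by $\Pr(N=1)$, when they are connected and have a continuously differentiable finite-dimensional parametrization. Here differentiability, continuity and connectedness are all removed. The size of a model is measured through the Hausdorff dimension of its finite vectors of probabilities. For a Borel parametrized model of positive dimension, closed or not, it is proved that either its pgfs commute, or the dimension of its $n$-fold compositions tends to infinity. Hence a closed, Borel parametrized model of positive and finite dimension is commutative, has $\Pr(N=1)>0$ as an identifiable parameter, and has dimension at most one. Every dimension in $[0,1]$ occurs. Neither bound on the dimension can be dropped and, under the continuum hypothesis, neither can measurability. For non-commutative models with a real analytic parametrization on a connected open set, the dimension is shown to increase at every step.

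## 1 Introduction

The largest of $N$ independent observations with cdf $F$ has cdf $h_N(F)$, where $h_N$ is the pgf of $N$. Letting $N$ range over a stopping model therefore turns one statistical model into another. Marshall and Olkin (1997) observed that under geometric stopping nothing is gained by doing this twice, the reason being that geometric pgfs are closed under composition.

Valero and Ginebra (2025) call this property statistical stability, and study the stopping models behind it. Their Theorem 1 deals with closed models whose probabilities are continuously differentiable functions of a parameter in a real interval. It states that $\theta=\Pr(N=1)$ is positive, identifies the distribution, and ranges over an interval with left endpoint $0$. It follows that the pgfs commute. The strongest extension that we know of is Theorem 4 of Valero and Ginebra (2026), which reaches these conclusions for connected, continuously differentiable models with any finite number of parameters.

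Those results leave open whether this rigidity comes from the regularity of the model or just from its size. They say nothing, for example, about models with a totally disconnected parameter space. The first objective of this paper is to show that, among measurable models, size alone is responsible: the conclusions on positivity, identifiability and commutativity hold whenever the dimension, in the sense of Hausdorff, is positive and finite. The second objective is to do without closure, by describing what happens to the dimension of a model that is compounded with itself repeatedly.

The problem resembles the one raised by Erdős and Volkmann (1966), who built Borel additive subgroups of $\mathbb R$ of every dimension in $[0,1]$. Edgar and Miller (2003) showed that no such examples exist for subrings, and de Saxcé (2017) did so for dense subgroups of simple Lie groups. We borrow from that area the $L^2$ flattening method of Bourgain and Gamburd (2008). Its product theorems are not available here, because truncated power series form solvable groups, where such theorems fail (He and de Saxcé, 2021). Moreover, stopping models contain no inverses, and pgfs with $\Pr(N=1)=0$ are not invertible even as formal series. The main new device is a composition of random pgfs in which one of them appears three times, and whose law cannot concentrate near a coset of a solvable group.

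Section 2 defines the dimension of a stopping model and recalls what commutative models look like. Section 3 presents the results, and Section 4 examines their hypotheses through examples. The proof of Theorem 1 takes up the two appendices.

## 2 Stopping models and their dimension

### 2.1 Measurable stopping models

Let $\mathcal P$ be the set of pgfs $h(t)=\sum_{i\ge1}p_i(h)t^i$, with the topology of convergence of each coefficient. A stopping model is identified with a non-empty set $\mathcal N\subset\mathcal P$. The *order* of $h$ is the least $i$ with $p_i(h)\ne0$, and we write
$$\pi_m(h)=(p_1(h),\dots,p_m(h)),\qquad \mathcal N^{\circ n}=\{h_1\circ\cdots\circ h_n:\ h_i\in\mathcal N\}.$$
The model is *closed* if $\mathcal N^{\circ2}\subset\mathcal N$, and *commutative* if $g\circ h=h\circ g$ for all $g,h\in\mathcal N$. Pgfs are bijections of $[0,1]$, so they can be cancelled on either side of a composition.

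**Definition 1.** The model $\mathcal N$ is *measurable* if $\mathcal N=\{h_\delta:\delta\in\mathcal D\}$, where $\mathcal D$ is a Borel subset of a Polish space and each $p_i(h_\delta)$ is a Borel function of $\delta$. Equivalently, $\mathcal N$ is a Suslin subset of $\mathbb R^{\mathbb N}$.

**Definition 2.** The *dimension* of $\mathcal N$ is $\dim\mathcal N=\sup_m\dim_H\pi_m(\mathcal N)$, where $\dim_H$ is Hausdorff dimension.

This dimension does not depend on any parametrization, and it has the following properties.

- **(D1)** The dimension of a countable union is the supremum of the dimensions.
- **(D2)** If $\mathcal D\subset\mathbb R^d$ and each $p_i(h_\delta)$ is locally Lipschitz, then $\dim\mathcal N\le d$.
- **(D3)** If $\mathcal N$ is connected and has at least two elements, then $\dim\mathcal N\ge1$, because the values of some $p_i$ fill an interval.
- **(D4)** If $g$ has order $k$, then $\pi_m(h)$ is a linear function of $\pi_{mk}(h\circ g)$, found by solving a triangular system. Hence $\dim(\mathcal N\circ g)\ge\dim\mathcal N$, and $\dim\mathcal N^{\circ n}$ is non-decreasing in $n$.

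### 2.2 Commutative stopping models

Let $g\in\mathcal P$ have order $k$ and differ from the identity, $\mathrm{id}$. There is an analytic function $A$ on $[0,1)$, with $A(0)=0$ and $A'>0$, such that
$$A\circ g=p_1(g)\,A\quad\text{if }k=1,\qquad\qquad A\circ g=A^k\quad\text{if }k\ge2.\tag{2.1}$$
Near $0$ these are the theorems of Koenigs and Böttcher (Milnor, 2006, §§8–9). The equations extend $A$ to $[0,1)$, because the iterates of $g$ tend to $0$ there. Letting $t\to1$ in (2.1) shows that the range of $A$ is $[0,\infty)$ when $k=1$ and $[0,1)$ when $k\ge2$.

The next result is essentially classical; see also Section 3 of Valero and Ginebra (2026).

**Proposition 1.** *If $\mathcal N$ is commutative and uncountable, then $p_1>0$ on $\mathcal N$, and there is an increasing analytic bijection $A:[0,1)\to[0,\infty)$ such that each $h\in\mathcal N$ equals*
$$H_\theta(t)=A^{-1}(\theta A(t)),\qquad\theta=p_1(h).\tag{2.2}$$
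*Furthermore, $\dim\mathcal N=\dim_H\Theta\le1$, where $\Theta=p_1(\mathcal N)$.*

*Proof:* Take $g\in\mathcal N\setminus\{\mathrm{id}\}$ and $A$ as in (2.1). For $h\in\mathcal N$ let $H=A\circ h\circ A^{-1}$. If $g$ had order $k\ge2$, then $H(t^k)=H(t)^k$. Comparing the first two non-zero terms would give $H=t^j$, and $\mathcal N$ would be countable. So $k=1$, and $H$ is linear because it commutes with $t\mapsto p_1(g)t$. The last assertion holds because the coefficients of $H_\theta$ are polynomials in $\theta$, the first being $\theta$ itself. $\square$

## 3 Stopping models under repeated compounding

### 3.1 When does the dimension stay bounded?

The main result is the following one. Its proof is given in Appendix 2.

**Theorem 1.** *Let $\mathcal N$ be a measurable stopping model with $\dim\mathcal N>0$. Then either*

1. *$\mathcal N$ is commutative, and $\dim\mathcal N^{\circ n}\le1$ for all $n$, or*
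2. *$\mathcal N$ is not commutative, and $\dim\mathcal N^{\circ n}\to\infty$ as $n\to\infty$.*

For closed models it takes the following form.

**Theorem 2.** *Let $\mathcal N$ be a measurable stopping model, closed under pgf composition, with $0<\dim\mathcal N<\infty$. Then:*

1. *$\Pr(N=1)>0$ throughout the model;*
2. *$\theta=\Pr(N=1)$ is an identifiable parameter, the pgfs are given by (2.2), and they commute;*
3. *the parameter space $\Theta\subset(0,1]$ is closed under products, and $\dim\mathcal N=\dim_H\Theta\le1$;*
4. *if $\Theta$ has positive Lebesgue measure it contains an interval $(0,\theta_1)$, and if $\mathcal N$ is connected then $\Theta$ is $(0,\theta_0)$ or $(0,\theta_0]$.*

*Proof:* Since $\mathcal N^{\circ n}\subset\mathcal N$, Theorem 1 makes $\mathcal N$ commutative. Proposition 1 and the identity $H_\theta\circ H_{\theta'}=H_{\theta\theta'}$ give the first three assertions. The set $\Theta$ is Suslin, hence Lebesgue measurable. If its measure is positive, then by Steinhaus' theorem $\Theta\cdot\Theta$ contains an interval $(a,b)$ with $0<a<b<1$, and consecutive intervals $(a^n,b^n)\subset\Theta$ eventually overlap. If $\mathcal N$ is connected, $\Theta$ is an interval containing all powers of some $\theta<1$. $\square$

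By (D1)–(D3), every connected, finite-dimensional, continuously differentiable model with at least two elements satisfies $0<\dim\mathcal N<\infty$. Theorem 2 therefore covers the settings of Theorem 1 of Valero and Ginebra (2025) and of Theorem 4 of Valero and Ginebra (2026). The open interval in the last assertion, which is not listed in the former theorem, does occur: take the geometric laws with $\theta<1/2$.

### 3.2 How fast does the dimension grow?

For analytic parametrizations Theorem 1 can be sharpened to a linear rate.

**Theorem 3.** *Let $\mathcal N=\{h_\delta:\delta\in\mathcal D\}$, with $\mathcal D\subset\mathbb R^d$ open and connected and each $p_i(h_\delta)$ real analytic. Put $d_n=\dim\mathcal N^{\circ n}$. If $\mathcal N$ is not commutative, then $d_n$ is a strictly increasing, concave sequence of integers, and*
$$d_1+n-1\le d_n\le n\,d_1.$$

*Proof:* Let $\Phi_n(\delta_1,\dots,\delta_n)=h_{\delta_1}\circ\cdots\circ h_{\delta_n}$. The Hausdorff dimension of the image of a $C^\infty$ map equals its maximal rank, by the constant rank theorem and Sard's theorem (Federer, 1969, 3.4.3). So $d_n$ is the maximal rank of the differential $d\Phi_n$, viewed as a linear map into $\mathbb R[[t]]$. By analyticity that rank is attained on a dense open set.

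Choose a point of $\mathcal D^{n+2}$ at which every block of consecutive coordinates is a point of maximal rank. Let $V_i$ be the span of the partial derivatives of $\Phi_{n+2}$ with respect to $\delta_i$. Given a block $I$, write $\Phi_{n+2}=f\circ w\circ g$, where $w$ is the composition of the factors in $I$. Then $\sum_{i\in I}V_i$ is the image of the range of $d\Phi_{|I|}$ under the injective linear map $v\mapsto(f'\circ w\circ g)\cdot(v\circ g)$, and so it has dimension $d_{|I|}$. Using the blocks $\{1,\dots,n+1\}$ and $\{2,\dots,n+2\}$, and setting $d_0=0$, gives
$$d_{n+2}+d_n\le2d_{n+1},\qquad n\ge0.$$
The increments of $d_n$ are thus non-increasing integers. By (D3) and Theorem 1, $d_n\to\infty$, so all of them are at least one. $\square$

For analytic models of this kind with at least two elements, closure can therefore be replaced by a single equality $d_{n+1}=d_n$, which already yields the first two conclusions of Theorem 2.

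### 3.3 Which extensions are statistically stable?

Following Valero and Ginebra (2025), for a family $\mathcal X$ of cdfs let $\max_{\mathcal N}(\mathcal X)$ and $\max_{\mathcal N}^{-1}(\mathcal X)$ consist of all $h(F)$ and all $h^{-1}(F)$, respectively, with $h\in\mathcal N$ and $F\in\mathcal X$. A transformation $\mathcal T$ is a *statistically stable extension* if $\mathcal X\subset\mathcal T(\mathcal X)=\mathcal T(\mathcal T(\mathcal X))$ for every $\mathcal X$.

**Corollary 1.** *Let $\mathcal N$ be measurable, with $0<\dim\mathcal N<\infty$.*

1. *$\max_{\mathcal N}$ is a statistically stable extension if and only if $\mathcal N=\{H_\theta:\theta\in\Theta\}$ as in (2.2), where $\Theta$ contains $1$ and is closed under products.*
2. *If $\mathcal N$ is closed, then $\max_{\mathcal N}(\max_{\mathcal N}^{-1}(\cdot))=\max_{\mathcal N}^{-1}(\max_{\mathcal N}(\cdot))$, and this is a statistically stable extension.*

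*Proof:* Applying a stable extension $\max_{\mathcal N}$ to the uniform distribution on $[0,1]$ gives $\mathrm{id}\in\mathcal N=\mathcal N^{\circ2}$, so Theorem 2 applies. The converse is immediate. In the second part, both transformations act through $\{H_{\theta/\theta'}:\theta,\theta'\in\Theta\}$, which is a group. $\square$

Replacing cdfs by survival functions gives the same statements for minima.

## 4 Examples

**Example 4.1:** Given $s\in[0,1]$, let $E$ be a Borel additive subgroup of $\mathbb R$ of dimension $s$ (Erdős and Volkmann, 1966). The geometric pgfs $\theta t/(1-(1-\theta)t)$ with $-\log\theta\in E\cap[0,\infty)$ form a measurable closed model of dimension $s$. By Theorem 2, the finite dimensions of measurable closed models are therefore exactly the numbers in $[0,1]$. For $0<s<1$ these models are totally disconnected.

**Example 4.2:** The infinite-dimensional model $\mathcal P$ is closed and violates the first two conclusions of Theorem 2. For dimension zero, let $C\subset[0,1]$ be an uncountable compact set of upper box dimension zero, and let $\mathcal N=\{ct^2+(1-c)t^3:c\in C\}$. Then $\dim\mathcal N^{\circ n}\le\dim_HC^n=0$. The union of these models is closed, uncountable and of dimension zero. It has $p_1\equiv0$, and by Proposition 1 it is not commutative.

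**Example 4.3:** Under the continuum hypothesis there is a closed, non-commutative model of dimension one. By Theorem 2 it is not measurable.

To build it, fix for each $m\ge2$ a dense $G_\delta$ set $L_m\subset\mathbb R^{m-1}$ of Hausdorff dimension zero. For $\theta\in(0,1)$ let $\mathcal P_\theta$ consist of the pgfs with $p_1=\theta$ and all $p_i>0$. This is a Baire space without isolated points, on which $(p_2,\dots,p_m)$ is a continuous open map into $\mathbb R^{m-1}$.

Let $w(x)$ be a composition of fixed pgfs of order one and of at least one copy of $x\in\mathcal P_\theta$. For $j\ge2$, $p_j(w(x))$ is a positive constant times $p_j(x)$ plus a polynomial in the earlier coefficients of $x$. So $w$ induces a homeomorphism of $\mathbb R^{m-1}$, and $\pi_m(w(x))\in\mathbb R\times L_m$ for a comeagre set of $x$.

Well-order $(0,1)$ so that each element has countably many predecessors. Choose $h_\theta\in\mathcal P_\theta$ recursively so that this inclusion holds for all $m$ and for all $w$ whose fixed factors were chosen earlier. The second pgf chosen can be taken not to commute with the first, since by (2.1) that excludes at most one point. The compositions of the $h_\theta$ form a closed, non-commutative model. Its dimension is at most one because $\dim_H(\mathbb R\times L_m)=1$, and at least one because $p_1$ takes every value in $(0,1)$.

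**Example 4.4:** Commuting pgfs with $0<p_1<1$ share the value of $p_2/(p_1(1-p_1))$, as one sees from the coefficient of $t^2$. That ratio is not constant for the zero-truncated Poisson model (Valero and Ginebra, 2025, Appendix 1). Theorem 3 then gives $\dim\mathcal N^{\circ n}=n$ for every $n$, so both of its bounds are attained.

## 5 Final comments

Among measurable stopping models of positive dimension, commutativity is the only way to keep the dimension bounded under compounding. Smoothness is a consequence of that boundedness, since in (2.2) all probabilities are polynomials in $\Pr(N=1)$.

Two questions are not settled here. The proof of Theorem 1 gives no rate of growth for general measurable models, and we do not know whether the rate is always at least linear, as it is in Theorem 3. Nor do we determine which pairs $(A,\Theta)$ make all the functions (2.2) into pgfs. For connected, differentiable models containing the identity, that is done in Valero and Ginebra (2026).

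## Appendix 1: Formal series that preserve a vector field

In the appendices, juxtaposition of series denotes composition, a dot denotes their ordinary product, and $f^{-1}$ is the inverse under composition. The first lemma below belongs to the classical theory of solvable groups of germs (Cerveau and Moussu, 1988; Nakai, 1994). It is proved here because it is needed over fields other than $\mathbb R$.

Let $\mathbb F$ be an ordered field whose positive elements have roots of all orders. Let $\mathbb S(\mathbb F)$ be the semigroup of series $at^k+\cdots$ with $k\ge1$ and $a>0$. Let $G(\mathbb F)$ be the group of those with $k=1$, for which $a$ is called the *multiplier*.

Each series of order $k$ is the ordinary $k$-th power of a unique element of $G(\mathbb F)$. Hence, if $f$ and $\tilde f$ have the same order, then $\tilde f=fu$ for a unique $u\in G(\mathbb F)$. For $u\in G(\mathbb F)$ one can thus define $f^*u\in G(\mathbb F)$ by
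$$uf=f\,(f^*u).$$
The multiplier of $f^*u$ is the $k$-th root of that of $u$, and $f^*u=\mathrm{id}$ only if $u=\mathrm{id}$.

For $i\ge1$ let $G^{(i)}$ be the group of series $u=t+c_i(u)t^{i+1}+\cdots$. Such a series has *level* $i$ if $c_i(u)\neq0$. For $u\in G^{(i)}$, $v\in G^{(j)}$ and $x\in G(\mathbb F)$ with multiplier $a$, one has $x^{-1}ux\in G^{(i)}$, $u^{-1}v^{-1}uv\in G^{(i+j)}$, and
$$c_i(x^{-1}ux)=a^ic_i(u),\qquad c_{i+j}(u^{-1}v^{-1}uv)=(i-j)\,c_i(u)\,c_j(v).\tag{A.1}$$

A *vector field of level* $\ell\ge0$ is a series $X\in\mathbb F[[t]]$ of order $\ell+1$. Its pull-back by $f\in\mathbb S(\mathbb F)$ is $f^*X=X(f)/f'$. This has level $k\ell$ when $f$ has order $k$, and $(fg)^*X=g^*(f^*X)$. We say that $f$ *preserves* $X$ if $f^*X\in\mathbb FX$, and we let $\Sigma_X$ be the group of elements of $G(\mathbb F)$ that preserve $X$. Two standard facts will be used.

- **(F1)** If $u$ has multiplier $a\ne1$, then $\varphi u=a\cdot\varphi$ for some $\varphi\in G(\mathbb F)$. Only linear series commute with $at$, and $at$ preserves only monomial vector fields.
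- **(F2)** Each $u\ne\mathrm{id}$ of multiplier one is the time-one map of a unique vector field $X_u$ of positive level. It preserves $X$ if and only if $X\in\mathbb FX_u$. Moreover, $X_{f^*u}=f^*X_u$ for $f\in G(\mathbb F)$.

**Lemma 1.** *A subgroup $\Gamma$ of $G(\mathbb F)$ either lies in some $\Sigma_X$, or contains two elements of different positive levels.*

*Proof:* Suppose that no element other than $\mathrm{id}$ has multiplier one. Then $\Gamma$ is abelian, by (F1) a single $\varphi$ linearizes all of it, and it preserves the pull-back $\varphi^*t$ of the vector field $t$.

Suppose next that such elements exist and all have the same level. By (A.1) they commute. Fix one of them, $u$. For $f\in\Gamma$, the element $f^*u$ commutes with $u$ and hence preserves $X_u$. By (F2), $f^*X_u\in\mathbb FX_u$. $\square$

**Lemma 2.** *Let $u\in\Sigma_X\setminus\{\mathrm{id}\}$ and $f\in\mathbb S(\mathbb F)$ satisfy $f^*u\in\Sigma_X$. If $f\in G(\mathbb F)$, or if $X$ has level zero, then $f$ preserves $X$.*

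*Proof:* If $u$ has multiplier one, then $X\in\mathbb FX_u$ has positive level, and so $f\in G(\mathbb F)$. The claim follows because $X$ is also proportional to $X_{f^*u}=f^*X_u$.

Otherwise $u$ and $f^*u$ have multipliers $a,\tilde a\ne1$. Let $\varphi$ and $\tilde\varphi$ linearize them, and let $\ell$ be the level of $X$. By (F1), $X$ is proportional both to $\varphi^*t^{\ell+1}$ and to $\tilde\varphi^*t^{\ell+1}$. The series $F=\varphi f\tilde\varphi^{-1}$ satisfies $a\cdot F(t)=F(\tilde at)$, so it is a monomial $bt^k$. Hence $f^*X$ is proportional to $\tilde\varphi^*(F^*t^{\ell+1})$, and so to $\tilde\varphi^*t^{k\ell+1}$. By hypothesis $k\ell=\ell$. $\square$

**Lemma 3.** *Let $g,h\in\mathcal P$ both have order one, or both have order at least two. If they preserve the same real vector field $X$, then they commute.*

*Proof:* Assume $g\ne\mathrm{id}$, take $A$ from (2.1), and put $H=AhA^{-1}$ and $Y=(A^{-1})^*X$.

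In the first case $Y$ is a monomial, by (F1). Thus $H$ is an increasing analytic bijection of $[0,\infty)$ satisfying $H(t)^{\ell+1}=\lambda t^{\ell+1}H'(t)$ near $0$, and hence everywhere. If $\ell=0$, then $H$ is linear. If $\ell\ge1$, integration gives
$$\frac1{H(t)^\ell}=\frac1{\lambda t^\ell}+b,$$
and letting $t\to\infty$ gives $b=0$. So $H$ is again linear, and it commutes with $AgA^{-1}$.

In the second case $AgA^{-1}=t^k$ with $k\ge2$. Since it preserves $Y$, the level of $Y$ is zero. Writing $Y=t\cdot Z(t)$ one finds $Z(t^k)=Z(t)$, so $Z$ is constant. Then $H(t)=\lambda tH'(t)$, and $H=at^j$. As $H$ maps $[0,1)$ onto itself, $a=1$, and $H$ commutes with $t^k$. $\square$

## Appendix 2: Proof of Theorem 1 in Section 3

A model of positive dimension is uncountable, so the first alternative follows from Proposition 1 applied to $\mathcal N^{\circ n}$. From now on $\mathcal N$ is not commutative. The model $S=\bigcup_n\mathcal N^{\circ n}$ is measurable, closed, non-commutative and of positive dimension. By (D1) and (D4) it suffices to prove that $\dim S=\infty$. Distances between coefficient vectors are taken in the maximum norm.

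### Step 1: A random composition with a repeated factor

Let $S_k$ be the set of elements of $S$ of order $k$. By (D1) and (D4), one can fix $k$ with $\dim S_k>0$ such that one of the following holds.

- **Case I:** $k=1$ and $S=S_1$.
- **Case II:** $k\ge2$.

Choose $m$ and $0<\alpha<\dim_H\pi_m(S_k)$. By Frostman's lemma, which holds for Suslin sets (Davies, 1952; Mattila, 1995, Chapter 8), $\pi_m(S_k)$ carries a probability measure giving mass $O(\rho^\alpha)$ to every ball of radius $\rho$. The Jankov–von Neumann theorem provides a measurable section of $\pi_m:S_k\to\pi_m(S_k)$, and by Lusin's theorem that section is continuous on a compact set of positive measure (Kechris, 1995). This yields a probability measure $\nu$ with compact support $K\subset S_k$ such that
$$\nu\{x:|\pi_m(x)-p|\le\rho\}\le C\rho^\alpha\qquad(p\in\mathbb R^m,\ \rho>0).\tag{A.2}$$

Fix $x\in K$. There are $g_1,g_2\in S\cup\{\mathrm{id}\}$ such that $xg_1x$ and $xg_2x$ do not commute. Indeed, otherwise cancellation gives $g\,xx\,h=h\,xx\,g$ for all $g,h\in S\cup\{\mathrm{id}\}$. Taking $h=\mathrm{id}$ shows that $xx$ commutes with all of $S$, and then the same identity gives $gh=hg$.

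Failure to commute is an open condition. After conditioning $\nu$ on a small closed neighbourhood of $x$, we may therefore assume that
$$z_1g_1y\ \text{ and }\ z_2g_2y\ \text{ do not commute, for all }y,z_1,z_2\in K.\tag{A.3}$$
Define
$$W(y,z_1,z_2)=y\,z_1g_1\,y\,z_2g_2\,y,$$
and let $\mu$ be the law of $W$ under $\nu\otimes\nu\otimes\nu$. It is carried by the compact set $K'=W(K\times K\times K)\subset S$, whose elements all have the same order.

### Step 2: Sets of large $\mu$-measure preserve no vector field

Call a sequence $(r_n,B_n)$ *heavy* if $0<r_n\le(n+1)^{-n}$ and $B_n\subset K'$ is a Borel set with $\mu(B_n)\ge r_n^{1/n}$.

To such a sequence we attach a field, a variant of the asymptotic numbers of Lightstone and Robinson (1975). Fix a non-principal ultrafilter on $\mathbb N$, to which "almost all $n$" will refer. Let $\mathcal O$ be the ring of real sequences $(x_n)$ such that, for every $\varepsilon>0$, $|x_n|\le r_n^{-\varepsilon}$ for almost all $n$. Let $\mathfrak m$ be the ideal of those such that, for some $\tau>0$, $|x_n|\le r_n^\tau$ for almost all $n$.

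The reciprocal of a sequence in $\mathcal O\setminus\mathfrak m$ is defined for almost all $n$ and lies in $\mathcal O$. So $\mathbb F=\mathcal O/\mathfrak m$ is a field containing $\mathbb R$. It is ordered by the sign of almost all terms, and its positive elements have roots of all orders.

A sequence of real series $f_n$, each of whose coefficients is bounded in $n$, defines a series $[f_n]$ over $\mathbb F$. This operation respects products and composition. It also respects inversion when the multipliers stay away from zero. Let $\mathbf B\subset\mathbb S(\mathbb F)$ be the set of all $[b_n]$ with $b_n\in B_n$. Let $\Gamma$ be the group generated by the $u\in G(\mathbb F)$ such that $bu=\tilde b$ for some $b,\tilde b\in\mathbf B$.

**Lemma 4.** *For a heavy sequence, $\Gamma\not\subset\Sigma_X$ whenever $X$ has level zero. In Case I, $\Gamma\not\subset\Sigma_X$ for every $X$.*

*Proof:* Draw independently from $\nu$ two values for each of the three arguments of $W$. By three applications of the Cauchy–Schwarz inequality, as in the usual box argument, all eight resulting values of $W$ lie in $B_n$ with probability at least $r_n^{8/n}$. By (A.2), the two values of some argument have their $\pi_m$ within $r_n^{9/(n\alpha)}$ of each other with probability at most $3Cr_n^{9/n}$. For large $n$ this is less than $r_n^{8/n}$, so the first event can occur without the second.

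Passing to $\mathbb F$, one obtains series $y\ne\tilde y$, $z_1\ne\tilde z_1$ and $z_2\ne\tilde z_2$, represented by sequences in $K$, for which all eight values of $W$ lie in $\mathbf B$. Write
$$\tilde y=y\eta,\qquad\tilde z_ig_i=z_ig_i\zeta_i,\qquad f_i=z_ig_iy,$$
where $\eta,\zeta_1,\zeta_2\in G(\mathbb F)\setminus\{\mathrm{id}\}$. Moving these factors to the right, the eight values become
$$W(y,z_1,z_2)\;\eta_1^{e}\,\xi_1^{e_1}\,\eta_2^{e}\,\xi_2^{e_2}\,\eta^{e},\qquad e,e_1,e_2\in\{0,1\}.$$
Here an exponent $0$ means that the factor is absent, and
$$\eta_1=(f_1f_2)^*\eta,\qquad\eta_2=f_2^*\eta,\qquad\xi_1=(yf_2)^*\zeta_1,\qquad\xi_2=y^*\zeta_2$$
all differ from $\mathrm{id}$.

Suppose that $\Gamma\subset\Sigma_X$, with $X$ as in the statement. Then $\Sigma_X$ contains $\xi_1$, $\xi_2$ and $\sigma=\eta_1\eta_2\eta$, as well as
$$(\eta_1\xi_1\eta_2\eta)\,\sigma^{-1}=\eta_1\xi_1\eta_1^{-1},\qquad\sigma^{-1}(\eta_1\eta_2\xi_2\eta)=\eta^{-1}\xi_2\eta.$$
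By Lemma 2 it contains $\eta_1$ and $\eta$, and hence $\eta_2$. A second use of Lemma 2, now with $u=\eta$, shows that $f_2$ and $f_1f_2$ preserve $X$.

It remains to return to real series. Let $\mathbb F_b\subset\mathbb F$ be the ring of classes of bounded sequences. The limit along the ultrafilter is a ring homomorphism $\mathrm{st}:\mathbb F_b\to\mathbb R$, and elements with non-zero limit are invertible in $\mathbb F_b$. Since $K$ is compact, (A.3) shows that $\mathrm{st}f_1$ and $\mathrm{st}f_2$ are pgfs that do not commute. In particular $\mathrm{st}f_2\ne\mathrm{id}$.

Normalize $X=t^{\ell+1}+\sum_{j>\ell}x_jt^{j+1}$, and write $f_2=at^q+\cdots$ and $X(f_2)=\lambda\,f_2'\cdot X$.

- In Case I, $q=1$, $\lambda=a^\ell$ and $0<\mathrm{st}\,a<1$. The coefficient of $t^{j+1}$ expresses $(a^{j+1}-a^{\ell+1})x_j$ as a polynomial over $\mathbb F_b$ in the earlier $x_i$.
- In Case II, $q\ge2$, $\ell=0$, $\lambda=1/q$ and $\mathrm{st}\,a>0$. The coefficient of $t^{q+j}$ expresses $ax_j$ in the same way, because on the left only the $x_i$ with $i\le j/q$ appear.

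By induction all $x_j$ lie in $\mathbb F_b$. The proportionality factor for $f_1f_2$ is given by the same formulas as $\lambda$, so it too lies in $\mathbb F_b$. Applying $\mathrm{st}$, the pgfs $\mathrm{st}f_2$ and $(\mathrm{st}f_1)(\mathrm{st}f_2)$ preserve the real vector field $\mathrm{st}X$. By Lemma 3 they commute. Cancelling $\mathrm{st}f_2$ on the right shows that $\mathrm{st}f_1$ and $\mathrm{st}f_2$ commute, a contradiction. $\square$

### Step 3: Proof in Case II

Fix $g\in S_k$, and let $A$ satisfy $Ag=A^k$ as in (2.1). For a series $f=at^q\cdot(1+b_1t+b_2t^2+\cdots)$ put $\beta_n(f)=(b_1,\dots,b_n)$. We claim that for some $M$,
$$\kappa:=\dim_H\{\beta_M(Ax):x\in K'\}>0.$$

Suppose not. By the mass distribution principle, for each $n$ there is a ball in $\mathbb R^n$, of radius $r_n\le(n+1)^{-n}$, whose preimage $B_n$ under $x\mapsto\beta_n(Ax)$ has $\mu(B_n)\ge r_n^{1/n}$. For this heavy sequence, the series $Ab$ with $b\in\mathbf B$ are scalar multiples of each other. So the vector field $X=(Ab)^*t=(Ab)/(Ab)'$, which has level zero, does not depend on $b$. If $bu=\tilde b$, then $u^*X=(A\tilde b)^*t=X$. This contradicts Lemma 4 and proves the claim.

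Let $\gamma$ be an iterate of $g$ of order $q>M$, so that $\gamma(t)=A^{-1}(A(t)^q)$. For $h\in S_j$ and $x\in K'$,
$$(h\gamma x)(t)=\text{const}\cdot A(x(t))^{jq}\cdot(1+O(t^q)).$$
Taking a $jq$-th root shows that $\beta_M(Ax)$ is a polynomial function of $\beta_M(h\gamma x)$, with a polynomial that depends only on $jq$ and $M$.

Given $0<d<\dim S$, choose $j$ with $\dim S_j>d$, and consider $E=\pi_n(S_j\gamma K')$ for large $n$. All elements of $S_j\gamma K'$ have the same order, so $\beta_M(Ax)$ is a well defined, locally Lipschitz function on $E$. Its image has dimension $\kappa$. Each non-empty fibre contains a set $\pi_n(S_j\gamma x)$, and by (D4) all these sets have dimension greater than $d$ once $n$ is large.

By Eilenberg's inequality (Federer, 1969, 2.10.25), if a locally Lipschitz map has an image of dimension $\kappa$ and all its non-empty fibres have dimension greater than $d$, then its domain has dimension at least $d+\kappa$. Thus $\dim S\ge d+\kappa$ for every $d<\dim S$, which forces $\dim S=\infty$.

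### Step 4: In Case I, finite dimension produces a heavy sequence

From now on we are in Case I, and we suppose that $\dim S<D<\infty$. The following form of the Balog–Szemerédi–Gowers theorem is used (Tao, 2008, Theorems 5.2 and 4.6).

> There is an absolute constant $C_0$ with this property. Let $\Omega$ be a non-empty, open, relatively compact subset of a unimodular Lie group with Haar measure $|\cdot|$, and let $\|1_\Omega*1_\Omega\|_2^2\ge|\Omega|^3/Q$ with $Q\ge2$. Then there are a point $x$ and a symmetric, open, relatively compact set $\Delta$ such that $|\Delta|\le Q^{C_0}|\Omega|$, $|\Omega\cap x\Delta|\ge Q^{-C_0}|\Omega|$, and $\Delta^2$ is covered by at most $Q^{C_0}$ left translates of $\Delta$.

Powers of sets denote product sets. The next lemma adapts the flattening argument of Bourgain and Gamburd (2008).

**Lemma 5.** *For each $n$ there are arbitrarily small $r>0$ and Borel sets $B\subset K'$ with $\mu(B)\ge r^{1/n}$, such that every $r$-separated subset of $\pi_n((B^{-1}B)^n)$ has at most $r^{-D-1}$ points.*

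*Proof:* The action $p\mapsto p\circ u^{-1}$ on $t\mathbb R[t]/(t^{n+1})$ embeds the group $\pi_n(G(\mathbb R))$ in the unimodular group $GL_n(\mathbb R)$, and we regard $\mu$ as a measure there. Use a left-invariant Riemannian metric, which on compact subsets of $\pi_n(G(\mathbb R))$ is comparable to the distance between coefficients. Let $V_r$ be the open ball of radius $r$ about the identity, and let $\omega=|V_r|$.

Fix a small $\varepsilon>0$ and an integer $T\ge D/\varepsilon$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $r$, and those in exponents $O(\cdot)$ are absolute.

*Choice of a scale.* For $s\le2^T$, let $P_s$ be the probability that two independent points with law $\mu^{*s}$ are at distance less than $r$. Replacing $r$ by a constant multiple changes $P_s$ by a bounded factor, as one sees by partitioning into cells and using the Cauchy–Schwarz inequality.

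Let $\psi$ be a continuous probability density vanishing outside $V_{2r}$, with $\psi\lesssim1/\omega$ everywhere and $\psi\gtrsim1/\omega$ on $V_r$. For $f=\mu^{*s}*\psi$ one has
$$\|f\|_2^2\asymp P_s/\omega,\qquad\|f*f\|_2^2\asymp P_{2s}/\omega.\tag{A.4}$$
To check the second estimate, note that $f*f$ is the density of $ZZ'(Z'^{-1}UZ')U'$, for independent $Z,Z'\sim\mu^{*s}$ and $U,U'\sim\psi$. Given $Z$ and $Z'$, that density is $\lesssim1/\omega$, is supported within $O(r)$ of $ZZ'$, and is $\gtrsim1/\omega$ within $r/2$ of $ZZ'$. The squared norm of $f*f$ is the expected inner product of two independent such conditional densities. The first estimate is similar. By Young's inequality, (A.4) implies $P_{2s}\lesssim P_s$.

There are arbitrarily small $r$ with $P_{2^T}>r^D$. Otherwise $\mu^{*2^T}$ would have finite $d$-energy for all $d<D$, and $\pi_n(S)$ would have dimension at least $D$. For such $r$, some $s\in\{1,2,4,\dots,2^{T-1}\}$ satisfies $P_{2s}\ge r^\varepsilon P_s$. Take this $s$, and put $\Lambda=r^{-\varepsilon}$ and $F=\|f\|_2^2$. For small $r$,
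$$F\gtrsim r^D/\omega,\qquad\|f*f\|_2\ge\sqrt F/\Lambda.$$

*An approximate group.* Let $\Omega=\{F/(100\Lambda^2)<f<10\Lambda F\}$. The part of $f$ below this range has $L^2$ norm at most $\sqrt F/(10\Lambda)$, and the part above it has $L^1$ norm at most $1/(10\Lambda)$. Young's inequality then gives $\|(f1_\Omega)*(f1_\Omega)\|_2\ge\sqrt F/(2\Lambda)$. Hence
$$|\Omega|^3\ge\|1_\Omega*1_\Omega\|_2^2\gtrsim\Lambda^{-6}F^{-3},\qquad|\Omega|\le100\Lambda^2/F.$$
Tao's theorem applies with $Q=\Lambda^{13}$, and provides $x$ and $\Delta$ with
$$\int_{x\Delta}f\ge\Lambda^{-O(1)},\qquad|\Delta^{2n+2}|\le\Lambda^{O(n)}/F.$$

*The set $B$.* Now $f$ is the density of $ZYU$, for independent $Z\sim\mu^{*(s-1)}$, $Y\sim\mu$ and $U\sim\psi$. Fix values $z$ of $Z$ and $u_0\in V_{2r}$ of $U$ for which
$$B=\{b\in K':z\,\pi_n(b)\,u_0\in x\Delta\}$$
has $\mu(B)\ge\Lambda^{-O(1)}$. Then $u_0^{-1}\pi_n((B^{-1}B)^n)u_0\subset\Delta^{2n}$.

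Fixing instead a suitable value $z'$ of $ZY$, the set $\{u\in V_{2r}:z'u\in x\Delta\}$ has measure at least $\Lambda^{-O(1)}\omega$. Multiplying it on the left by the inverse of one of its points gives a set $V'\subset\Delta^2\cap V_{4r}$ of the same measure.

The left translates of $V'$ by $8r$-separated points of $\Delta^{2n}$ are disjoint subsets of $\Delta^{2n+2}$. The number of such points is therefore at most
$$\Lambda^{O(n)}/(F\omega)\le\Lambda^{O(n)}r^{-D}.$$
Conjugating by $u_0$, changing the metric and passing from $8r$ to $r$ cost a bounded factor. The lemma follows by taking $\varepsilon$ small in terms of $n$, and then $r$ small. $\square$

### Step 5: Proof in Case I

Lemma 5 provides a heavy sequence $(r_n,B_n)$. We contradict its bound on separated sets.

By Lemmas 4 and 1, $\Gamma$ contains elements $[u_n]$ and $[v_n]$ of different positive levels $i$ and $j$, where $u_n$ and $v_n$ are products of a fixed number of elements of $B_n^{-1}B_n$. By the definition of $\mathbb F$, there is $\tau\in(0,1]$ such that the following holds along a subsequence, with $\rho=r_n^\tau$. The first $i$ coefficients of $u_n$ are within $\rho$ of those of $\mathrm{id}$, and its coefficient of $t^{i+1}$ has absolute value $\rho^{o(1)}$. The same is true of $v_n$, with $j$ in place of $i$.

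Put $\kappa=\alpha/m$. For $\ell\ge1$, call a sequence of sets $R_n$ *$\ell$-rich* if, with constants independent of $n$:

- $R_n\subset(B_n^{-1}B_n)^{O(1)}$;
- the first $\ell$ coefficients of each element of $R_n$ are within $O(\rho)$ of those of $\mathrm{id}$;
- the coefficients of $t^{\ell+1}$ in $R_n$ include at least $\rho^{-\kappa+o(1)}$ values that are $\rho$-separated.

Products of boundedly many elements of $K'$ and of their inverses have truncations in compact subsets of the truncated groups, where the group operations are Lipschitz. So (A.1) can be applied to these sets and to $u_n,v_n$ with errors $O(\rho)$. The third condition is unaffected by such errors, and by multiplying all the values by a common factor of size $\rho^{o(1)}$.

*A rich sequence exists.* For fixed $y$ and $z_2$, $\pi_m(z_1)$ is a Lipschitz function of $\pi_m(W(y,z_1,z_2))$, with a uniform constant. So $\mu$ also satisfies (A.2), with another $C$. Since $\mu(B_n)\ge\rho^{o(1)}$, the set $\pi_m(B_n)$ meets at least $\rho^{-\alpha+o(1)}$ cubes of the grid of side $\rho$.

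Count these cubes one coordinate at a time. For some $0\le\ell<m$, constant along a subsequence, there is a subset of $B_n$ whose first $\ell$ coefficients lie in a single grid cube, and whose next coefficient takes at least $\rho^{-\kappa+o(1)}$ values that are $\rho$-separated. Fix $b_0$ in that subset, and consider the series $x=b_0^{-1}b$ as $b$ ranges over it. If $\ell\ge1$ they form an $\ell$-rich sequence, because
$$p_{\ell+1}(x)=\frac{p_{\ell+1}(b)-p_{\ell+1}(b_0)}{p_1(b_0)}+O(\rho).$$
If $\ell=0$, their multipliers take at least $\rho^{-\kappa+o(1)}$ separated values in a fixed compact subset of $(0,\infty)$. By (A.1), the conjugates $x^{-1}u_nx$ then form an $i$-rich sequence.

*Rich sequences exist at arbitrarily high levels.* Given an $\ell$-rich sequence, take the commutators of its elements with $u_n$ if $\ell\ne i$, and with $v_n$ if $\ell=i$. By (A.1), the result is $(\ell+i)$-rich or $(\ell+j)$-rich, with the same $\kappa$.

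*The contradiction.* Choose $J$ with $J\tau\kappa>D+1$, and rich sequences $R_n^{(1)},\dots,R_n^{(J)}$ at levels $\ell_1<\dots<\ell_J$. Thin each $R_n^{(s)}$ so that its elements have coefficients of $t^{\ell_s+1}$ separated by $\rho\log(1/\rho)$. At least $\rho^{-\kappa+o(1)}$ elements remain in each set.

Consider the products $x_1\cdots x_J$ with $x_s\in R_n^{(s)}$, and two tuples that first differ at position $s$. The coefficient of $t^{\ell_s+1}$ in $x_s\cdots x_J$ equals that of $x_s$ up to $O(\rho)$. So for large $n$ the two tails differ in that coefficient by at least $\frac12\rho\log(1/\rho)$. Composition on the left with the common part $x_1\cdots x_{s-1}$ is uniformly bi-Lipschitz on the first $\ell_J+1$ coefficients.

For large $n$, the images of all these products under $\pi_n$ are therefore $\rho$-separated, and hence $r_n$-separated. The products lie in $(B_n^{-1}B_n)^n$, and their number is at least
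$$r_n^{-J\tau\kappa+o(1)}>r_n^{-D-1}.$$
This contradicts Lemma 5. Hence $\dim S=\infty$ in Case I as well, and Theorem 1 is proved. $\square$
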